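\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}

\title{The Cost of Nested Multilevel Monte Carlo\\ with Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{AMS Subject Classification:} 65C05, 65Y20, 62P05

We study $D$ layers of nested expectations, joined by Lipschitz functions, along a Markov chain in $\R^d$. The transitions are assumed to be mean-square Lipschitz in the starting point under common random numbers, and to admit samples of accuracy $\delta$ at cost $\delta^{-\gamma}$. For $\gamma<2$, we show that the optimal worst-case sampling cost of root mean square error $\eps$ is
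\[
\eps^{-2}\min\{d,\ 1+|\log_2\eps|/D\}^{2D},
\]
up to a factor that is at most exponential in $D$ and independent of $d$ and $\eps$. For fixed dimension and depth the cost is therefore of order $\eps^{-2}$, with no further smoothness, no margin condition and only two moments. For $\gamma=2$ and fixed depth, the optimal cost is of order $\eps^{-2}|\log\eps|^{2D+2}$ in every dimension. For infinitely many layers, given by a fixed point equation with a small contraction constant $\lambda$ and with $\gamma<2$, the cost exponent is $2$ if $\lambda d$ is small and $2+\Theta(\lambda)$ if $\lambda d$ is large. We also obtain cost of order $\eps^{-2}$ for Bermudan options without L\'evy areas (for $C_b^2$ coefficients, bounded transition densities and semiconvex Lipschitz payoffs), and for nested loss probabilities (for $\gamma<2$, exact outer samples and a margin condition).
\end{abstract}

\section{Introduction}

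This paper determines the cost of approximating repeatedly nested expectations when random numbers can be reused at different starting points. The basic problem is to compute $U_0(0)$, where
\begin{equation}\label{eq:chain}
\begin{aligned}
U_j(y)&=\E\big[f_j\big(\Phi_j(y),U_{j+1}(\Phi_j(y))\big)\big],\qquad 0\le j<D,\\
U_D(y)&=\E\big[f_D(\Phi_D(y))\big].
\end{aligned}
\end{equation}
Here $\Phi_j(y)\in\R^d$ is the next state of a Markov chain now at $y$, and it may have to be sampled with a bias. The links $f_j$ are Lipschitz. The choice $f_j(y,u)=\max\{\pi_{j+1}(y),u\}$ gives the price of a Bermudan option. For $D=1$ it gives the quantity $\E[\max\{\E[X\mid Y],\pi(Y)\}]$, which also arises in risk measurement.

Multilevel Monte Carlo (MLMC) \cite{Giles} computes a single expectation with root mean square error $\eps$ at cost $O(\eps^{-2})$, provided the variance of the corrections decays faster than their cost grows. Antithetic differences retain this cost for one nested maximum \cite{BHR,GG,GH}. They rely on a \emph{margin condition}, which limits the probability that the inner expectation is close to the kink. Haji-Ali and Spence \cite{HS} allow biased samples of both $X$ and $Y$. Under the margin condition and with more than two moments, they obtain cost $O(\eps^{-2})$ or $O(\eps^{-2}|\log\eps|^3)$, depending on the discretisation. They leave more general links and arbitrary depth for future work. With exact sampling, cost $O(\eps^{-2})$ is known at any fixed depth for optimal stopping with a margin condition at every date \cite{MUSE}, and for twice differentiable links \cite{SW}. For Lipschitz links, the bounds in \cite{SW,SWB,SHK} exceed $\eps^{-2}$ by logarithms or by a small power. Lower bounds for adaptive sampling with one convex link are studied in \cite{Curv}.

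To control the bias in $Y$, the analysis in \cite{HS} assumes that inner samples change little when $Y$ is perturbed and the random numbers are held fixed. We show that a pointwise form of this stability assumption makes the margin condition unnecessary, because it lets nearby outer samples share work. Such sharing is familiar from parametric integration \cite{HeS} and from kernel methods \cite{HJL,CNB}. At fixed smoothness, however, the exponents of those methods deteriorate with $d$. For the estimator below, at any fixed depth, $d$ affects only the constant.

Suppose that a transition can be sampled to accuracy $\delta$ at cost $\delta^{-\gamma}$, and write $\Lambda=\log_2(1/\eps)$. Under the stability assumption, our contributions are the following.
\begin{enumerate}
\item Section~\ref{sec:upper} constructs a nested MLMC estimator with one stored table per level. For $\gamma<2$ it solves \eqref{eq:chain} at cost $(C\min\{d,1+\Lambda/D\})^{2D}\eps^{-2}$. For $\gamma=2$ the cost is $(C(1+\Lambda/D))^{2D+2}\eps^{-2}$.
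\item Section~\ref{sec:lower} proves both bounds optimal up to the value of $C$, among all adaptive randomised algorithms and in the worst case over links and samplers.
\item The same two sections treat fixed point equations with a small contraction constant $\lambda$, for $\gamma<2$. Cost $O(\eps^{-2})$ is attainable if $\lambda d$ is small. If $\lambda d$ is large, the optimal exponent is $2+\Theta(\lambda)$.
\item Section~\ref{sec:apps} gives two applications with cost $O(\eps^{-2})$. The first is to Bermudan options with semiconvex Lipschitz payoffs, for SDEs with $C_b^2$ coefficients and bounded transition densities. It needs neither L\'evy areas nor a margin condition. The second is to nested loss probabilities with $\gamma<2$, exact outer samples and a margin condition at the loss threshold.
\end{enumerate}

\section{Nested Sampling with Common Random Numbers}\label{sec:setting}

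We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm, and put $\wt y=1+|y|$. It is convenient to regard \eqref{eq:chain} as a special case of the system
\begin{equation}\label{eq:system}
U_j(y)=\E\big[V_j(\Phi_j(y))\big],\qquad V_j(y)=f_j(y,U(y)),\qquad 0\le j\le D,
\end{equation}
for $U=(U_0,\dots,U_D)$. The transition $\Phi_j(y)=\Phi_j(y,\omega)$ is a measurable function of $y$ and a random seed $\omega$. Differences of transitions are always taken with a common seed.

\begin{assumption}\label{as:lip}
There are $a\ge2$ and $\lambda>0$ such that $f_j(y,u)$ depends on $u$ only through the coordinates in a set $I_j$ with $|I_j|\le a$, and
\begin{align*}
|f_j(0,0)|&\le a,& |f_j(y,u)-f_j(y',u')|&\le a|y-y'|+\lambda\sum_{i\in I_j}|u_i-u_i'|,\\
\|\Phi_j(0)\|&\le a,& \|\Phi_j(y)-\Phi_j(y')\|&\le a|y-y'|.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:strong}
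For some $\gamma\in[0,2]$ and all integers $k\ge0$, there are approximations $\Phi_{j,k}(y,\omega)$ of cost $2^{\gamma k}$ with
\[
\|\Phi_{j,k}(y)-\Phi_j(y)\|\le a2^{-k}\wt y .
\]
\end{assumption}

The conditions on $\Phi_j$ hold for every SDE with Lipschitz coefficients. They are imposed at all points, whereas \cite{HS} needs stability only between $Y$ and its approximations. Exact sampling has $\gamma=0$. Under the usual conditions, the Milstein scheme with commutative noise has $\gamma=1$, and the Euler--Maruyama scheme has $\gamma=2$.

We call \eqref{eq:system} \emph{triangular} if $I_j\subseteq\{j+1,\dots,D\}$ for every $j$. This covers finite-horizon control with finitely many actions, using one unknown for each date and action. The special case \eqref{eq:chain} is a \emph{chain of depth $D$}.

We call the system \emph{contractive} if $\lambda\le1/(4a^2)$. Since $\E\wt{\Phi_j(y)}\le2a\wt y$, the right side of \eqref{eq:system} is then a contraction with constant $1/2$ in the norm $\max_j\sup_y|U_j(y)|/\wt y$. It also preserves the functions whose components are $2a^2$-Lipschitz. Hence there is a unique solution of linear growth, and for some $C=C(a)$,
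\begin{equation}\label{eq:reg}
U_j\text{ and }V_j\text{ are $C$-Lipschitz},\qquad |U_j(y)|+|V_j(y)|\le C\wt y .
\end{equation}

An algorithm has a supply of independent seeds, which it may reuse but not inspect. It may evaluate $f_j$ at cost $1$ and $\Phi_{j,k}(y,\omega)$ at cost $2^{\gamma k}$, choosing the arguments adaptively and at random. Other computations are free, although our estimators need only $O(d)$ arithmetic and memory operations per unit of cost. For given $a$ and $\gamma$, consider the chains of depth $D$ in $\R^d$ that satisfy Assumptions~\ref{as:lip} and~\ref{as:strong} with $\lambda=1$. Let $\Comp(\eps,d,D)$ be the least worst-case expected cost of an algorithm that estimates $U_0(0)$ with root mean square error at most $\eps$ on all of them.

To motivate the next section, take $D=1$, exact sampling and $\eps=2^{-L}$. Nested MLMC evaluates $U_1$ to accuracy $2^{-\ell}$ at about $4^{L-\ell}$ outer points. Every level then costs about $4^L$, which is the source of the logarithms. Suppose we first store estimates of accuracy $2^{-\ell}$ on a grid of only $2^{L-\ell}$ points. At an outer point it remains to estimate the difference from a nearby grid point. With common random numbers, the variance of that difference decays exponentially in $(L-\ell)/d$, so only $O(d)$ levels matter. The stored errors are much larger than $\eps$, and many samples share them. They cancel, provided the same table is used at both occurrences of level $\ell$ in the telescoping sum.

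\section{Tabulated Multilevel Monte Carlo}\label{sec:upper}

We state separately what is needed from the samplers, so that antithetic corrections can be used later.

\begin{assumption}\label{as:corr}
There are $a_1\ge1$ and $\gamma\in[0,2]$ with the following property. At cost at most $a_12^{\gamma k}$ one can sample $\Phi_{j,k}(y)$ and, for $k\ge1$, a functional $\Delta_{j,k}(y)v=\sum_iw_iv(Y_i)$ with at most $a_1$ random points $Y_i$ and fixed weights $|w_i|\le1$. These satisfy:
\begin{enumerate}
\item[(a)] $\|\Phi_{j,k}(y)\|\le a_1\wt y$ and $\|Y_i\|\le a_1\wt y$;
\item[(b)] $\E[\Delta_{j,k}(y)v]=\E[v(\Phi_{j,k}(y))]-\E[v(\Phi_{j,k-1}(y))]$ whenever all terms are integrable;
\item[(c)] for $|y-z|\le2^{-k}$,
\[
\|\Delta_{j,k}(y)V_j\|+\big|\E[V_j(\Phi_{j,k}(y))]-U_j(y)\big|+\|V_j(\Phi_{j,k}(y))-V_j(\Phi_{j,k}(z))\|\le a_12^{-k}\wt y .
\]
\end{enumerate}
\end{assumption}

If the $V_j$ are Lipschitz, then Assumptions~\ref{as:lip} and~\ref{as:strong} imply Assumption~\ref{as:corr} with $\Delta_{j,k}(y)v=v(\Phi_{j,k}(y))-v(\Phi_{j,k-1}(y))$. For a contractive system, \eqref{eq:reg} shows that $a_1$ then depends only on $a$. Until Theorem~\ref{thm:upper}, the system is contractive, Assumptions~\ref{as:lip} and~\ref{as:corr} hold, and constants depend only on $a$ and $a_1$.

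\subsection{Construction of the Estimator}

Fix integers $L,p\ge1$ and a number $\kappa\in(0,1]$. Put $\eta=\min\{1,2-\gamma\}$ if $\gamma<2$, and $\eta=1/L$ if $\gamma=2$. In both cases
\begin{equation}\label{eq:eta}
2^{\gamma k}\le2\cdot2^{(2-\eta)k}\qquad(0\le k\le L).
\end{equation}
For $0\le s\le k\le\ell\le L$ define the sample sizes
\[
N_{s,k,\ell}=\Big\lceil4^{\ell-k}\min\big\{\kappa^{-1}2^{\kappa(\ell-k)/2},\ \eta^{-1}2^{\eta(k-s)/2}\big\}\Big\rceil .
\]
The number being rounded is at least $1$. Since $x\sum_{n\ge0}2^{-xn/2}\le4$ for $0<x\le1$,
\begin{equation}\label{eq:var}
\sum_{k=s}^\ell\frac{4^{-k}}{N_{s,k,\ell}}\le8\cdot4^{-\ell}.
\end{equation}

For $s\ge1$, let $G_s$ be the set of points of $2^{-s}d^{-1/2}\mathbb Z^d$ with norm at most $2^s$. If $|y|\le2^s$, rounding each coordinate towards zero gives a point $[y]_s\in G_s$ with $|y-[y]_s|\le2^{-s}$ and $|[y]_s|\le|y|$. The integer vectors that index $G_s$ have $\ell^1$ norm at most $4^sd$, so
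\[
|G_s|\le2^d\binom{4^sd+d}{d}\le\big(2e(4^s+1)\big)^d\le2^{5sd}.
\]
Level $\ell$ uses the resolution $s_\ell=\lfloor(L-\ell)/(5d)\rfloor$. Its grid therefore has at most $2^{L-\ell}$ points.

We now define randomised procedures $\hU_{j,\ell}$ by recursion on $\ell$, in the manner of multilevel Picard methods \cite{BJK,BJKK}. Set $\hU_{j,\ell}=0$ for $\ell<0$, and
\[
\hV_{j,k}(y)=f_j\big(y,(\hU_{i,k-p}(y))_{i\in I_j}\big).
\]
Every call draws fresh random numbers, and calls share only the tables defined below. We drop the index $j$, and write $\Av_N$ for an average of $N$ independent runs. With $Y$ a sample of $\Phi_{k-1}(y)$, let
\[
\Gamma_k(y)=\Delta_k(y)\hV_k+\hV_k(Y)-\hV_{k-1}(Y),\qquad
R_{s,\ell}(y)=\sum_{k=s+1}^\ell\Av_{N_{s,k,\ell}}\Gamma_k(y).
\]
A value of $U$ and a difference of two values are estimated, respectively, by
\begin{align*}
A_\ell(y)&=\Av_{N_{0,0,\ell}}\hV_0(\Phi_0(y))+R_{0,\ell}(y),\\
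B_{s,\ell}(y,z)&=\Av_{N_{s,s,\ell}}\big[\hV_s(\Phi_s(y))-\hV_s(\Phi_s(z))\big]+R_{s,\ell}(y)-R_{s,\ell}(z).
\end{align*}
The two transitions in the square brackets use the same seed.

The tables are computed once, in the order $\ell=0,1,\dots,L$. If $s_\ell\ge1$, then for every $j$ and every $z\in G_{s_\ell}$ we store one realisation $T_\ell(z)$ of $A_\ell(z)$. Finally, with $s=s_\ell$,
\begin{equation}\label{eq:est}
\hU_\ell(y)=
\begin{cases}
A_\ell(y)&\text{if }s=0\text{ or }|y|>2^s,\\
T_\ell([y]_s)+B_{s,\ell}(y,[y]_s)&\text{if }1\le s\le\ell\text{ and }|y|\le2^s,\\
T_\ell([y]_s)&\text{if }s>\ell\text{ and }|y|\le2^s.
\end{cases}
\end{equation}

\subsection{Error and Cost}

All norms below include the randomness of the tables.

\begin{lemma}\label{lem:error}
There is a constant $C_1$ such that, if $C_1\lambda2^p\le1$, then for all $j$, $y$ and $\ell\le L$,
\[
\|\hU_{j,\ell}(y)-U_j(y)\|\le C_12^{-\ell}\wt y .
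\]
\end{lemma}

\begin{proof}
For $\ell<0$ this follows from \eqref{eq:reg}. Suppose it holds below level $\ell$. Then for $0\le k\le\ell$,
\begin{equation}\label{eq:Verr}
\|\hV_k(x)-V(x)\|\le a\lambda C_12^{p-k}\wt x\le a2^{-k}\wt x .
\end{equation}
From here on, $C$ does not depend on $C_1$. In a fresh run of $A_\ell$ or $B_{s,\ell}$, each point at which $\hV_k$ is called is independent of the tables and of the random numbers used inside that call. We may therefore square \eqref{eq:Verr} and integrate over the point. Together with Assumption~\ref{as:corr}(a,c), this gives
\begin{equation}\label{eq:terms}
\begin{gathered}
\|\hV_0(\Phi_0(y))\|\le C\wt y,\qquad\|\Gamma_k(y)\|\le C2^{-k}\wt y,\\
\|\hV_s(\Phi_s(y))-\hV_s(\Phi_s([y]_s))\|\le C2^{-s}\wt y .
\end{gathered}
\end{equation}

Let $\mathcal T$ be the $\sigma$-field generated by the tables, and let $m_k(y)=\E[\hV_k(\Phi_k(y))\mid\mathcal T]$. By \eqref{eq:Verr}, Assumption~\ref{as:corr} and Jensen's inequality,
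\[
\|m_\ell(y)-U(y)\|\le C2^{-\ell}\wt y .
\]
Apply Assumption~\ref{as:corr}(b), conditionally on $\mathcal T$, to the function $x\mapsto\E[\hV_k(x)\mid\mathcal T]$. It yields $\E[\Gamma_k(y)\mid\mathcal T]=m_k(y)-m_{k-1}(y)$. Thus the sums telescope for almost every realisation of the tables:
\[
\E[A_\ell(y)\mid\mathcal T]=m_\ell(y),\qquad\E[B_{s,\ell}(y,z)\mid\mathcal T]=m_\ell(y)-m_\ell(z).
\]
Given $\mathcal T$, the runs in these sums are independent. For $z=[y]_s$, the bounds \eqref{eq:terms} and \eqref{eq:var} show that both expected conditional variances are at most $C4^{-\ell}\wt y^2$. Hence
\[
\|A_\ell(y)-U(y)\|\le C2^{-\ell}\wt y,\qquad\|B_{s,\ell}(y,z)-U(y)+U(z)\|\le C2^{-\ell}\wt y .
\]
The entry $T_\ell(z)$ has the same law as $A_\ell(z)$, since the latter uses only tables of lower levels. The triangle inequality now bounds the error by $C2^{-\ell}\wt y$ in the first two cases of \eqref{eq:est}. In the third case we also use $|U(y)-U(z)|\le C2^{-s}\le C2^{-\ell}$. Taking $C_1\ge C$ closes the induction.
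\end{proof}

Put $\kappa_0=\eta/(5d)$.

\begin{lemma}\label{lem:cost}
There are constants $C_2\ge1$ and $C_3$ such that the following holds if $C_24^{-p}\le\kappa^2$. Let $W=C_3\eta^{-2}2^{(\kappa-\kappa_0)_+L}$. Given the tables, a call to $\hU_{j,\ell}(y)$ has expected cost at most
\begin{equation}\label{eq:callcost}
W4^\ell2^{-\kappa(L-\ell)}\wt y .
\end{equation}
The expected cost of all the tables is at most $C(D+1)W4^L$.
\end{lemma}

\begin{proof}
Calls at negative levels are free. Assume \eqref{eq:callcost} below level $\ell$, and consider a multilevel sum over $s\le k\le\ell$. By \eqref{eq:eta}, its own transitions and link evaluations cost at most
\begin{equation}\label{eq:own}
C\sum_{k=s}^\ell4^{\ell-k}\eta^{-1}2^{\eta(k-s)/2}2^{(2-\eta)k}\le C\eta^{-2}4^\ell2^{-\eta s}.
\end{equation}
Each run at level $k$ also makes at most $C$ calls to $\hU$. These have level at most $k-p$, at points $Y$ with $\E\wt Y\le C\wt y$. Their total expected cost is at most
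\begin{equation}\label{eq:down}
C\wt y\sum_{k\le\ell}4^{\ell-k}\kappa^{-1}2^{\kappa(\ell-k)/2}\,W4^{k-p}2^{-\kappa(L-k)}
\le\frac{C4^{-p}}{\kappa^2}\,W4^\ell2^{-\kappa(L-\ell)}\wt y .
\end{equation}
For large $C_2$, this is at most half of \eqref{eq:callcost}.

In every case of \eqref{eq:est}, the cost \eqref{eq:own} is at most $C\eta^{-2}4^\ell2^{-\eta s_\ell}\wt y$. Indeed, the sum starts below $s_\ell$ only if $|y|>2^{s_\ell}$, and then $2^{-\eta s_\ell}\wt y\ge1$. Moreover,
\[
2^{-\eta s_\ell}\le2\cdot2^{-\kappa_0(L-\ell)}\le2\cdot2^{(\kappa-\kappa_0)_+L}\,2^{-\kappa(L-\ell)}.
\]
For large $C_3$, this part is also at most half of \eqref{eq:callcost}, which completes the induction.

By \eqref{eq:own} with $s=0$ and \eqref{eq:down}, a table entry at level $\ell$ costs at most $CW4^\ell2^{s_\ell}$ in expectation. Since $s_\ell\le(L-\ell)/5$, all the tables together cost at most
\[
C(D+1)W\sum_{\ell=0}^L4^\ell2^{6(L-\ell)/5}\le C(D+1)W4^L.\qedhere
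\]
\end{proof}

\begin{proposition}\label{prop:master}
There is $c_0\in(0,1/(4a^2)]$ such that, if $\lambda\le c_0\kappa$, then $p$ can be chosen so that both lemmas apply. The estimate $\hU_{0,L}(0)$ then has root mean square error at most $C_12^{-L}$. Its expected cost, including the tables, is at most
\[
C(D+1)\,\eta^{-2}\,4^L\,2^{(\kappa-\kappa_0)_+L}.
\]
\end{proposition}

\begin{proof}
Take the least $p\ge1$ with $C_24^{-p}\le\kappa^2$. Then $2^p\le2\sqrt{C_2}/\kappa$, so $C_1\lambda2^p\le1$ when $c_0$ is small.
\end{proof}

A triangular system becomes contractive after its unknowns are rescaled. This leads to the main upper bounds.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:lip} hold, let $0<\eps\le1/2$, and put $\Lambda=\log_2(1/\eps)$. In (i) and (ii), the positive constants depend only on $a$ and $\gamma$.
\begin{enumerate}
\item[(i)] For all $d,D\ge1$,
\[
\Comp(\eps,d,D)\le\eps^{-2}
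\begin{cases}
\big(C\min\{d,1+\Lambda/D\}\big)^{2D}&\gamma<2,\\
\big(C(1+\Lambda/D)\big)^{2D+2}&\gamma=2.
\end{cases}
\]
\item[(ii)] Let Assumption~\ref{as:strong} hold with $\gamma<2$, and let $\lambda\le c$. Then $U_0(0)$ in \eqref{eq:system} can be estimated with root mean square error $\eps$ at expected cost at most $C(D+1)\eps^{-2-C\lambda}$. If $\lambda\le c/d$, the cost is at most $C(D+1)\eps^{-2}$.
\item[(iii)] For a fixed triangular system satisfying Assumption~\ref{as:corr} with $\gamma<2$, the same error is attained at expected cost $O(\eps^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), apply Proposition~\ref{prop:master} with $\kappa=\max\{\kappa_0,\lambda/c_0\}$ and $L=\lceil\log_2(C_1/\eps)\rceil$.

For a triangular system and $0<\mu\le1$, the functions $\mu^{D-j}U_j$ solve \eqref{eq:system} with the links
\[
(y,u)\mapsto\mu^{D-j}f_j\big(y,(\mu^{i-D}u_i)_i\big).
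\]
This replaces $\lambda$ by $\mu\lambda$ and does not increase $a$ or $a_1$. Taking $\kappa=\kappa_0$ and $\mu\le c_0\kappa/\lambda$ proves (iii).

For (i), let $\kappa_1=(1+\Lambda/D)^{-1}$. Take $\kappa=\max\{\kappa_0,\kappa_1\}$ if $\gamma<2$, and $\kappa=\kappa_1$ if $\gamma=2$. Rescale with $\mu=c_0\kappa$. The rescaled system is contractive, so $a_1$ depends only on $a$. It has to be solved to accuracy $\mu^D\eps$, and we choose
\[
L=\lceil\log_2(C_1\mu^{-D}/\eps)\rceil\le\Lambda+D\log_2(C/\kappa).
\]
If $\kappa=\kappa_1$, then $\kappa\Lambda\le D$ and so $\kappa L\le CD$. Thus $(\kappa-\kappa_0)_+L\le CD$ in all cases, and Proposition~\ref{prop:master} bounds the cost by $\eta^{-2}(C/\kappa)^{2D}\eps^{-2}$. For $\gamma<2$ we have $1/\kappa\le C\min\{d,1+\Lambda/D\}$. For $\gamma=2$ we have $\eta^{-1}=L\le CD/\kappa$.
\end{proof}

\section{Lower Bounds on the Cost}\label{sec:lower}

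We construct chains in which each layer spreads a number over $K$ scales, and each scale requires its own share of the budget. The scales are separated by matching moments, as in \cite{LNS}. The layers are composed by a simulation argument that reveals hidden bits only when necessary, an idea from query complexity \cite{BB}. Constants in this section are absolute.

\subsection{A Tree of Gaussian Sources}

Fix integers $K,D\ge1$ and a number $\delta_0>0$. Put
\[
Q=8^{K+1},\qquad m=Q^8,\qquad\delta_j=Q^j\delta_0\quad(j\ge-1),\qquad\alpha_{j,i}=8^i\delta_j\quad(1\le i\le K).
\]
Let $\nu_0$ give masses $1/4$ and $3/4$ to the digits $0$ and $2$. Let $\nu_1$ give masses $3/4$ and $1/4$ to the digits $1$ and $3$. A digit drawn from $\nu_b$ has parity $b$, and both laws have mean $3/2$ and second moment $3$.

We attach values to the nodes of the $m$-ary tree of depth $D$. The root has value $\theta_\varnothing\in\{0,\delta_0\}$. Let $\Psi$ be the standard normal distribution function. Given the value $\theta_v$ of a node at depth $j$, independently for each child $w$ and each $i\le K$, draw a bit $b_{w,i}$ and then a digit $q_{w,i}$, and set
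\begin{equation}\label{eq:children}
\Pb[b_{w,i}=1]=\Psi\Big(\frac{\theta_v}{K\alpha_{j,i}}\Big),\qquad q_{w,i}\sim\nu_{b_{w,i}},\qquad\theta_w=\sum_{i=1}^K\alpha_{j,i}q_{w,i}.
\end{equation}
The possible values at depth $j$ form a finite set $\Theta_j\subset[0,\delta_j]$.

A \emph{query of precision $t$} to a node $v$ returns an independent $\mathcal N(\theta_v,1/t)$ variable, and has \emph{price} $t$. An \emph{experiment at depth $j$} is an adaptive randomised procedure that almost surely makes finitely many queries to nodes at depth $j$, with precisions from a fixed finite set. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:sim}
There is a constant $C_4$ with the following property. For every experiment at depth $j+1$ there is an experiment at depth $j$ such that, conditionally on any values at depth $j$, the two outputs have the same law, and the expected price of the second is at most $C_4K^{-2}$ times that of the first.
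\end{lemma}

On the other hand, nested averages of the leaf values recover the root value.

\begin{lemma}\label{lem:decode}
There are $12$-Lipschitz functions $g_1,\dots,g_D:\R\to\R$ with $|g_j|\le\delta_j$, depending only on $K$, $D$ and $\delta_0$, such that the following holds. Define $u_v=\theta_v$ at the leaves, and $u_v=m^{-1}\sum_wg_{j+1}(u_w)$ at depth $j<D$, where $w$ runs over the children of $v$. With probability at least $0.99$, we have $u_\varnothing\le\delta_0/100$ if $\theta_\varnothing=0$, and $u_\varnothing\ge\delta_0/3-\delta_0/100$ if $\theta_\varnothing=\delta_0$.
\end{lemma}

\begin{proof}
For $\theta=\sum_i\alpha_{j,i}q_i\in\Theta_{j+1}$, let
\[
F_{j+1}(\theta)=\sum_i\alpha_{j,i}\big((q_i\bmod2)-\tfrac12\big).
\]
If $i$ is the largest index at which the digits of $\theta$ and $\theta'$ differ, then
\[
|\theta-\theta'|\ge\tfrac47\alpha_{j,i}\ge4\delta_j,\qquad|F_{j+1}(\theta)-F_{j+1}(\theta')|\le\tfrac87\alpha_{j,i}\le2|\theta-\theta'|.
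\]
In particular $F_{j+1}$ is well defined. By \eqref{eq:children}, $\E[F_{j+1}(\theta_w)\mid\theta_v]=h_j(\theta_v)$, where
\[
h_j(\theta)=\sum_{i=1}^K\alpha_{j,i}\Big(\Psi\Big(\frac{\theta}{K\alpha_{j,i}}\Big)-\frac12\Big).
\]
We have $h_j(0)=0$, and $h_j'\ge\Psi'(1/8)>1/3$ on $[0,\delta_j]$. Let $h_D$ be the identity.

For each $\theta\in\Theta_{j+1}$, let $g_{j+1}$ equal $F_{j+1}(\theta)$ on the interval of radius $\delta_j/3$ around $h_{j+1}(\theta)$. Extend it linearly between these intervals and by constants outside them. The gap between two intervals is at least $|\theta-\theta'|/3-2\delta_j/3\ge|\theta-\theta'|/6$. So $g_{j+1}$ is $12$-Lipschitz, and it is bounded by $\delta_{j+1}$.

We claim that for $v$ at depth $j$,
\begin{equation}\label{eq:conc}
\Pb\big[\,|u_v-h_j(\theta_v)|>\delta_{j-1}/3\ \big|\ \theta_v\big]\le\frac1{12Q^2}.
\end{equation}
This is trivial at the leaves. Suppose it holds at depth $j+1$. Given $\theta_v$, the variables $g_{j+1}(u_w)$ are independent, identically distributed and bounded by $Q^2\delta_{j-1}$. Each equals $F_{j+1}(\theta_w)$ except with probability at most $1/(12Q^2)$. Their mean is therefore within $\delta_{j-1}/6$ of $h_j(\theta_v)$. By Chebyshev's inequality, their average deviates from the mean by more than $\delta_{j-1}/6$ with probability at most $36Q^4/m\le1/(12Q^2)$. This proves \eqref{eq:conc}. The lemma is the case $j=0$, since $Q\ge64$ and $h_0(\delta_0)\ge\delta_0/3$.
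\end{proof}

\subsection{Embedding the Tree in $\R^d$}

\begin{proposition}\label{prop:lower}
There is $c_1\in(0,1]$ with the following property. Let $2^{-K}\le\lambda\le1$ and $\Lambda=\log_2(1/\eps)\ge204KD$. Suppose an algorithm has root mean square error at most $\eps$ on all chains of depth $D$ in $\R^d$ that satisfy Assumptions~\ref{as:lip} and~\ref{as:strong}. Then its worst-case expected cost is at least
\begin{enumerate}
\item[(i)] $(c_1\lambda K)^{2D}\eps^{-2}$ if $K\le d$, even on chains with exact samplers;
\item[(ii)] $(c_1\lambda K)^{2D}\Lambda^2\eps^{-2}$ if $\gamma=2$, for every $d\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set
\[
\mu=\lambda/12,\qquad\delta_0=30\mu^{-D}\eps,\qquad\rho=m^{-1/d}/8,\qquad r=\rho^D,\qquad H=\lfloor\Lambda/4\rfloor .
\]
Since $Q\le2^{6K}$ and $m\le2^{48K}$, the hypotheses give
\begin{equation}\label{eq:scales}
r\ge2^{-51KD}\ge2^{-H},\qquad\delta_D\le2^{16KD}\eps\le2^{-2H}\le r/2 .
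\end{equation}

By a volume comparison, the ball of radius $1/2$ about the origin contains points $\xi_1,\dots,\xi_m$ at mutual distance at least $4\rho$. For $j<D$, let $\Phi_j(y)=\rho y+\xi_I$ with $I$ uniform on $\{1,\dots,m\}$, sampled exactly. Place the nodes of the tree at $x_\varnothing=0$ and $x_{vi}=\rho x_v+\xi_i$, so that $|x_v|\le1$. By induction, distinct nodes at depth $j$ are at least $2\rho^j$ apart. Indeed, if their last letters differ, the distance is at least $4\rho-2\rho$. Otherwise it is $\rho$ times the distance between their parents.

For each leaf $v$, let $\zeta_v(\omega)$ be a random variable, specified below, with mean $\theta_v$ and $\|\zeta_v\|\le r$. With $e_1$ the first unit vector, define
\[
X(y)=\sum_v\big(1-|y-x_v|/r\big)_+\zeta_v,\qquad\Phi_D(y)=X(y)e_1,\qquad f_D(y)=y\cdot e_1 .
\]
The summands are $1$-Lipschitz maps into $L^2$, and at most one is non-zero at any point. So $X$ is $1$-Lipschitz into $L^2$, and $\|X(y)\|\le1$. For $j<D$, take the links
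\[
f_j(y,u)=f_j(u)=\mu^{D-j}g_{j+1}(\mu^{j+1-D}u),
\]
which are $\lambda$-Lipschitz and bounded by $\delta_D$. Assumption~\ref{as:lip} holds, and $U_j(x_v)=\mu^{D-j}u_v$ for $v$ at depth $j$. Only $\Phi_D$ depends on the values in the tree.

For (i), let $\zeta_v=\theta_v+rZ_v/2$, where the seed supplies independent standard normal variables $Z_v$. Take $\Phi_{D,k}=\Phi_D$. A call to this sampler can be answered with at most one query of precision $4/r^2$ to one leaf. The price per unit of cost is thus at most $P=4/r^2$. When $K\le d$ we have $r\ge2^{-51D}$, so $P\le C^D$.

For (ii), let
\[
\zeta_v=\sum_{i=H+1}^{2H}\big(\theta_v/H+2^{-i}Z_{v,i}\big),
\]
again with independent standard normal variables. Define $\Phi_{D,k}$ by keeping only the terms with $i\le k$. By \eqref{eq:scales}, $\|\zeta_v\|\le2^{-H}\le r$. For $k<2H$, the omitted terms have total mean at most $2^{-k}/2$ and variance at most $4^{-k}/3$, so Assumption~\ref{as:strong} holds. The $i$th term is $1/H$ times the answer to a query of precision $4^i/H^2$. A call at level $k$ costs $4^k$, so the price per unit of cost is at most $P=2/H^2$.

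In either case, run the algorithm on the random chain just constructed, and let $n$ be its worst-case expected cost. Declare $\theta_\varnothing=\delta_0$ if $\mu^{-D}$ times its output exceeds $\delta_0/6$. The rescaled output is within $\delta_0/10$ of $u_\varnothing$ with probability at least $8/9$. By Lemma~\ref{lem:decode}, the test errs with probability less than $1/4$ under both root values.

Applying Lemma~\ref{lem:sim} $D$ times gives an equally accurate test that queries only the root, at expected price at most $(C_4K^{-2})^DPn$. By the chain rule, the Kullback--Leibler divergence between the two laws of its transcript is at most $\delta_0^2/2$ times this price. By Pinsker's inequality, the divergence is at least $1/2$. Hence
\[
n\ge P^{-1}(K^2/C_4)^D\delta_0^{-2},
\]
which gives both bounds.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold.
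\begin{enumerate}
\item[(i)] For all $d,D\ge1$ and $0<\eps\le1/12$, with $\Lambda=\log_2(1/\eps)$,
\[
\Comp(\eps,d,D)\ge\eps^{-2}
\begin{cases}
\big(c\min\{d,1+\Lambda/D\}\big)^{2D}&\gamma<2,\\
\big(c(1+\Lambda/D)\big)^{2D+2}&\gamma=2.
\end{cases}
\]
\item[(ii)] Let $C/d\le\lambda\le1/(4a^2)$. Consider the systems \eqref{eq:system} with a single unknown and exact samplers that satisfy Assumption~\ref{as:lip}. For all sufficiently small $\eps$, any algorithm with root mean square error at most $\eps$ on this class has worst-case expected cost at least $\tfrac14\eps^{-2-c\lambda}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), suppose first that $\Lambda\ge204D$. Apply Proposition~\ref{prop:lower} with $\lambda=1$. Take $K=\lfloor\Lambda/(204D)\rfloor$ if $\gamma=2$, and the minimum of this number and $d$ if $\gamma<2$. If $\Lambda<204D$, it suffices to prove the bound $c\eps^{-2}$. Take identity links, $f_D(y)=y\cdot e_1$ and $\Phi_D=(\theta+Z/2)e_1$, with $Z$ standard normal and $\theta\in\{0,6\eps\}$. The same testing argument applies.

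For (ii), let $K=\lceil2/(c_1\lambda)\rceil$ and $D=\lfloor\Lambda/(204K)\rfloor$. Then $\lambda\ge2^{-K}$, and $K\le d-2$ if $\lambda d\ge5/c_1$. Build the chains of Proposition~\ref{prop:lower}(i) in $\R^{d-2}$. We encode each of them as one equation on the states $(t,y,o)\in\R\times\R^{d-2}\times\R$. With $\chi(t)=(1-|t|)_+$, let
\[
\Phi(t,y,o)=\big(t+1,\ \rho y+\xi_I,\ \chi(t-D)X(y)\big),\qquad
f\big((t,y,o),u\big)=o+\sum_{j<D}\chi(t-j-1)f_j(u).
\]
Assumption~\ref{as:lip} holds with $a=2$ and the same $\lambda$. By backward induction, the solution satisfies $U(j,y,0)=U_j(y)$ for $0\le j\le D$. A call to $\Phi$ again needs at most one leaf query. The proof of Proposition~\ref{prop:lower}(i) therefore bounds the cost below by
\[
(c_1\lambda K)^{2D}\eps^{-2}\ge4^D\eps^{-2}\ge\tfrac14\eps^{-2-1/(102K)}.\qedhere
\]
\end{proof}

For $D=1$ and $\gamma=2$, the optimal cost is thus of order $\eps^{-2}|\log\eps|^4$. This is consistent with the bound $O(\eps^{-2}|\log\eps|^3)$ of \cite{HS}, which concerns the maximum under a margin condition.

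\section{Bermudan Options and Loss Probabilities}\label{sec:apps}

In this section, constants may depend on the whole problem, including $d$ and $D$.

\subsection{Antithetic Paths without a Margin Condition}

Let $\Phi_j(y)$ be the solution at time $t_{j+1}$ of
\[
\mathrm dS_t=b(S_t)\,\mathrm dt+\sigma(S_t)\,\mathrm dW_t,\qquad S_{t_j}=y,
\]
where $0=t_0<\dots<t_{D+1}$. The price of a Bermudan option with discounted payoffs $\pi_1,\dots,\pi_{D+1}$ is given by \eqref{eq:chain}, with $f_j(y,u)=\max\{\pi_{j+1}(y),u\}$ and $f_D=\pi_{D+1}$. The noise need not commute. As in \cite{HS}, we use the antithetic Milstein paths of Giles and Szpruch \cite{GS}. Recall that $V$ is \emph{semiconvex} if $V+C|\cdot|^2$ is convex for some $C$.

\begin{assumption}\label{as:sde}
The coefficients $b$ and $\sigma$ are bounded, with bounded continuous derivatives of orders one and two. The laws of $\Phi_j(y)$ have densities that are bounded uniformly in $y$. The payoffs are Lipschitz and semiconvex.
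\end{assumption}

The density bound holds, for example, under uniform ellipticity. Nothing is assumed about the difference between payoff and continuation value. The following lemma takes the place of that assumption.

\begin{lemma}\label{lem:convex}
Let $V:\R^d\to\R$ be Lipschitz and semiconvex, and put
\[
\omega_t(x)=\sup_{x_0,x_1\in B(x,t)}\Big|\frac{V(x_0)+V(x_1)}2-V\Big(\frac{x_0+x_1}2\Big)\Big|.
\]
Then $\int_{B(y,R)}\omega_t(x)^2\,\mathrm dx\le CR^dt^3$ for all $y$ and all $0<t\le1\le R$.
\end{lemma}

\begin{proof}
Subtract from $V+C|\cdot-x|^2$ a supporting affine function at $x$. This gives a convex $F\ge0$ with $F(x)=0$. For $z\in B(x,t)$, the value $F(z)$ is at most the average of $F$ over $B(z,t)$, and hence at most $2^d$ times its average over $B(x,2t)$. Writing $\bar V(x)$ for the average of $V$ over $B(x,2t)$, we obtain
\[
\omega_t(x)\le2^d\big(\bar V(x)-V(x)\big)+Ct^2.
\]
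Let $0\le\chi\le1$ be $1$-Lipschitz, equal to $1$ on $B(y,R)$ and zero outside $B(y,R+1)$. For $|w|\le2t$,
\[
\int\chi(x)\big(V(x+w)+V(x-w)-2V(x)\big)\,\mathrm dx
=-\int\big(\chi(x+w)-\chi(x)\big)\big(V(x+w)-V(x)\big)\,\mathrm dx ,
\]
which is at most $CR^dt^2$. Averaging over $w$ gives $\int\chi\,\omega_t\le CR^dt^2$. Finally, $\omega_t\le Ct$.
\end{proof}

\begin{theorem}\label{thm:berm}
Under Assumption~\ref{as:sde}, the Bermudan price can be estimated with root mean square error $\eps$ at expected cost $O(\eps^{-2})$, without sampling L\'evy areas.
\end{theorem}

\begin{proof}
Standard Gronwall estimates give
\[
\|\Phi_j(y+w)-\Phi_j(y)\|\le C|w|,\qquad\|\Phi_j(y+w)+\Phi_j(y-w)-2\Phi_j(y)\|\le C|w|^2.
\]
If $V_j$ is Lipschitz and semiconvex, it follows that $U_j$ is Lipschitz and that $U_j(y+w)+U_j(y-w)-2U_j(y)\ge-C|w|^2$. So $U_j$ is semiconvex. Maxima preserve both properties, and by backward induction every $V_j$ has them.

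Fix $j$ and $y$, and write $Y=\Phi_j(y)$, $V=V_j$ and $h=2^{-n}$. Let $S^n$ be the Milstein approximation of $Y$ with $2^n$ steps and with the L\'evy areas set to zero. Let $\tilde S^n$ be its twin, obtained by exchanging the increments within each successive pair of steps. The two have the same law. For every $2\le q<\infty$,
\[
\|S^n-Y\|_{L^q}\le C_qh^{1/2},\qquad\|S^n-\tilde S^n\|_{L^q}\le C_qh^{1/2},\qquad\big\|\tfrac12(S^n+\tilde S^n)-S^{n-1}\big\|_{L^q}\le C_qh .
\]
The first bound is the usual strong order $1/2$. The others are proved in \cite[Section~4]{GS}, the last being Theorem~4.10 there. The constants do not depend on $y$, because our bounds on the coefficients are invariant under translation.

Let $\delta=1/(6(d+3))$, $t=h^{1/2-\delta}$ and $R=h^{-\delta}$. Outside an event whose probability is $O(h^q)$ for every $q$, we have $S^n,\tilde S^n\in B(Y,t)$ and $Y\in B(y,R)$. We use the Cauchy--Schwarz inequality on the exceptional event. On its complement we use the density bound and Lemma~\ref{lem:convex}. This gives
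\begin{equation}\label{eq:anti}
\big\|\tfrac12V(S^n)+\tfrac12V(\tilde S^n)-V(S^{n-1})\big\|^2\le Ch^2+CR^dt^3\le Ch^{4/3}.
\end{equation}

Put $n_k=\lceil3k/2\rceil$ and $\Phi_{j,k}(y)=S^{n_k}$, and let
\[
\Delta_{j,k}(y)v=\sum_{n=n_{k-1}+1}^{n_k}\Big(\tfrac12v(S^n)+\tfrac12v(\tilde S^n)-v(S^{n-1})\Big).
\]
Parts (a) and (b) of Assumption~\ref{as:corr} hold with $\gamma=3/2$. In part (c), the first term is bounded by \eqref{eq:anti}. The second is bounded by summing the square root of \eqref{eq:anti} over $n>n_k$. The third is bounded because the scheme has Lipschitz coefficients, and is therefore mean-square Lipschitz in $y$ uniformly in $n$. Theorem~\ref{thm:upper}(iii) applies.
\end{proof}

\subsection{Probability of a Large Loss}

We next estimate $\Pb[U_0(Y)>0]$, where $U_0$ may itself contain nested expectations. For a single inner expectation, Giles and Haji-Ali \cite{GH} obtain cost $O(\eps^{-2}|\log\eps|^2)$ by refining only the samples near the threshold. We combine their idea with the tables.

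\begin{theorem}\label{thm:prob}
Let a triangular system satisfy Assumptions~\ref{as:lip} and~\ref{as:corr} with $\gamma<2$. Let $Y$ be a random vector that can be sampled exactly at unit cost, and suppose that for some $\bar\rho$,
\begin{equation}\label{eq:margin}
\E\big[\wt Y\,\mathbf 1\{|U_0(Y)|\le x\wt Y\}\big]\le\bar\rho\,x\qquad\text{for all }x>0 .
\end{equation}
Then $\Pb[U_0(Y)>0]$ can be estimated with root mean square error $\eps$ at expected cost $O(\eps^{-2})$.
\end{theorem}

For bounded $Y$, condition \eqref{eq:margin} is equivalent to the usual margin condition $\Pb[|U_0(Y)|\le x]\le Cx$.

\begin{proof}
The proof of Theorem~\ref{thm:upper}(iii) provides tables of cost $C4^L$ and estimates $\hU_k(y)$ of $U_0(y)$ for $0\le k\le L$. These have error at most $C2^{-k}\wt y$ and cost at most $C4^k2^{-\kappa_0(L-k)}\wt y$.

Put $Z=|U_0(Y)|/\wt Y$. This variable is bounded, so \eqref{eq:margin} implies $\E\wt Y<\infty$. Integration by parts also gives
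\begin{equation}\label{eq:marg2}
\E\big[\wt Y\min\{1,t^2/Z^2\}\big]\le2\bar\rho\,t\qquad(t>0).
\end{equation}

Define a classifier $H_\ell(y)$ as follows. Call $\hU_k(y)$ for $k=0,1,\dots$, and stop when $k=\ell$ or when $|\hU_k(y)|>t_k\wt y$, where $t_k=2^{\ell-2k}(\ell-k)^2$. Return the indicator that the last estimate is positive.

A wrong answer at a step $k<\ell$ requires an error of at least $(Z+t_k)\wt Y$. By Chebyshev's inequality and \eqref{eq:marg2}, this has probability at most $C4^{-k}/t_k=C2^{-\ell}(\ell-k)^{-2}$. A wrong answer at step $\ell$ has probability at most $C\E\min\{1,4^{-\ell}/Z^2\}\le C2^{-\ell}$. Therefore
\begin{equation}\label{eq:class}
\Pb\big[H_\ell(Y)\ne\mathbf 1\{U_0(Y)>0\}\big]\le C2^{-\ell}.
\end{equation}
Since $t_k\ge2^{-k}$ for $k<\ell$, the probability of passing step $k$, given $Y$, is at most $C\min\{1,t_k^2/Z^2\}$. Counting table accesses as well, \eqref{eq:marg2} bounds the expected cost of $H_\ell(Y)$ by
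\[
C(1+\ell)+C\sum_{k<\ell}t_k4^k2^{-\kappa_0(L-k)}\le C(1+\ell)+C2^\ell2^{-\kappa_0(L-\ell)}.
\]

With $H_{-1}=0$ and $M_\ell=4^L2^{-\ell}(1+\min\{\ell,L-\ell\})^2$, form
\[
\widehat P=\sum_{\ell=0}^L\Av_{M_\ell}\big[H_\ell(Y)-H_{\ell-1}(Y)\big].
\]
Its expected cost is at most $C4^L$. Given the tables, its mean is $\E[H_L(Y)\mid\mathcal T]$. By \eqref{eq:class}, its expected conditional variance is at most $C\sum_\ell2^{-\ell}/M_\ell\le C4^{-L}$, and its mean absolute error is at most $C2^{-L}$.

Finally, take the median of five independent copies of $\widehat P$, each with its own tables. Its error exceeds $x$ with probability at most $10(C2^{-L}/x)^3$. Its root mean square error is therefore $O(2^{-L})$.
\end{proof}

\section{Conclusion}

We have determined the worst-case cost of repeatedly nested expectations with Lipschitz links and stable, biased transitions, up to a factor exponential in the depth. For $\gamma<2$, each layer contributes a factor of order $\min\{d,1+\Lambda/D\}^2$. The logarithmic overhead of nested MLMC thus stops growing once $\Lambda/D$ reaches the dimension. For $\gamma=2$ it keeps growing, even in dimension one.

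Several questions remain. The lower bounds use specially constructed links and samplers. They do not give the best dependence on $d$ for the maximum, and they do not restrict algorithms that exploit the coefficients of an SDE. For fixed point equations, we have located the transition at $\lambda\asymp1/d$ but not its constant. Our constants have not been optimised, and numerical experiments are needed to find the tolerances at which the tables pay off.

\appendix
\section{Simulating One Layer of the Tree}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Write $\delta=\delta_j$ and $\alpha_i=8^i\delta$. Let $w$ be a child of $v$. By \eqref{eq:children}, the bit $b_{w,i}$ can be generated as the indicator that a query to $v$ of precision $(K\alpha_i)^{-2}$ has a positive answer. We call this \emph{buying} the bit. For the analysis, all these answers are drawn in advance, and the simulator sees one only when it buys it. We show how to answer the queries to $w$ while buying few bits. The children are simulated with independent random numbers, and we drop the index $w$.

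\medskip\noindent\emph{Reduction to rounds.}
Choose an integer $n_0$ such that $64^{n_0}\delta^{-2}$ is smaller than every precision used by the given experiment. For $n\ge n_0$, let round $n$ return an independent $\mathcal N(\theta,64^{-n}\delta^2)$ variable, where $\theta$ is the value of the child.

Regard the rounds as normalised increments of a Brownian motion with drift $\theta$ over consecutive intervals of lengths $64^n\delta^{-2}$. Between the endpoints, the path can be filled in by Brownian bridges without knowing $\theta$. A query of precision $t$ is answered by the next increment of length $t$, divided by $t$. It therefore suffices to generate the rounds as they are needed. If $N$ is the last round generated and $T$ is the total price of the queries to this child, then
\begin{equation}\label{eq:rounds}
64^N\delta^{-2}\le64\,T.
\end{equation}
We put $N=-\infty$ if there are no queries.

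\medskip\noindent\emph{Dividing the noise among the digits.}
Call digit $i$ \emph{hidden} in round $n$ if $i+n<0$, and \emph{open} otherwise. For a hidden digit we generate
\[
O_{i,n}=\tau_{i,n}q_i+Z_{i,n},\qquad\tau_{i,n}=2^{5(i+n)/2},
\]
with independent standard normal $Z_{i,n}$. For an open digit we generate $q_i$ itself. Given the digits, the variable
\[
\sum_{i\text{ open}}\alpha_iq_i+\sum_{i\text{ hidden}}\alpha_iO_{i,n}/\tau_{i,n}
\]
is normal with mean $\theta$ and variance $64^{-n}\delta^2\sum_{i\text{ hidden}}2^{i+n}\le64^{-n}\delta^2$. Adding independent normal noise produces round $n$.

\medskip\noindent\emph{Generating one digit.}
Fix $i$, and drop it from $O_{i,n}$ and $\tau_{i,n}$. For $b\in\{0,1\}$, let $p_b$ be the conditional density of $O_n$ given $O_{n_0},\dots,O_{n-1}$ when the digit has law $\nu_b$. Let $e_n=1-\int\min\{p_0,p_1\}$ be the total variation distance between these densities.

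If the bit has been bought, draw $O_n$ from $p_{b_i}$. If it has not, then with probability $1-e_n$ draw $O_n$ from the normalisation of $\min\{p_0,p_1\}$. With the remaining probability, buy the bit and draw from the normalisation of $p_{b_i}-\min\{p_0,p_1\}$. In all cases, $O_n$ has density $p_{b_i}$ given the bit and the whole past of the simulation. When the digit opens, buy the bit if necessary, and draw $q_i$ from its conditional law given the bit and the previous $O_n$. The bit, the digit and the observations then have the required joint law. The simulation is therefore exact.

\medskip\noindent\emph{The probability of a purchase.}
Put $A_n=\sum_{n_0\le k<n}\tau_kO_k$ and $v_n=\sum_{n_0\le k<n}\tau_k^2\le\tau_n^2$. Before round $n$, the conditional law of the digit under $\nu_b$ is proportional to $\exp(qA-q^2v/2)\,\nu_b(\mathrm dq)$, evaluated at $(A,v)=(A_n,v_n)$.

Let $M_1^b(A,v)$ and $M_2^b(A,v)$ be the first two moments of this tilted law. Their partial derivatives up to order two are bounded, because $0\le q\le3$. At $(0,0)$, none of $M_1^b$, $M_2^b$ and $\partial_AM_1^b=M_2^b-(M_1^b)^2$ depends on $b$. Hence
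\[
|M_1^0-M_1^1|\le C(A^2+v),\qquad|M_2^0-M_2^1|\le C(|A|+v).
\]
Let $\varphi$ be the standard normal density. Taylor's formula gives
\[
\varphi(\cdot-\tau q)=\varphi-\tau q\varphi'+\tfrac12\tau^2q^2\varphi''+O(\tau^3)\qquad\text{in }L^1(\R).
\]
Since $\tau_n\le1$, it follows that
\[
e_n\le C\big(\tau_n|M_1^0-M_1^1|+\tau_n^2|M_2^0-M_2^1|+\tau_n^3\big)\le C\tau_n(A_n^2+\tau_n^2).
\]

Let $N'=\min\{N,-i-1\}$. The sequence $\tau_n$ is geometric, so $A_n^2\le C\tau_n\max_{k<n}\tau_kO_k^2$. Using $x^2y\le x^3+y^3$, we get
\[
\sum_{n_0\le n\le N'}e_n\le C\tau_{N'}^3+C\tau_{N'}^2\max_{n\le N'}\tau_nO_n^2\le C\tau_{N'}^3+C\sum_{n_0\le n\le N'}\tau_n^3O_n^6 .
\]
The decision to generate round $n$ is made before $O_n$ is drawn. Given the past, $O_n$ is a mixture of unit-variance normal variables with means in $[0,3]$. Thus $\E[O_n^6\mathbf 1\{N'\ge n\}]\le C\,\Pb[N'\ge n]$, and the expectation of the last display is at most $C\E[\tau_{N'}^3]$. The probability that bit $i$ is bought is therefore at most
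\[
\Pb[N\ge-i]+C\,\E[\tau_{N'}^3]\le C\,\E\min\{1,2^{15(i+N)/2}\}.
\]

\medskip\noindent\emph{The total price.}
Bit $i$ has price $K^{-2}\delta^{-2}2^{-6i}$. The expected price paid for this child is at most
\[
CK^{-2}\delta^{-2}\,\E\Big[64^N\sum_{k\in\mathbb Z}2^{-6k}\min\{1,2^{15k/2}\}\Big]\le CK^{-2}\E[T].
\]
Here the series converges because $15/2>6$, and we have used \eqref{eq:rounds}. Summing over all nodes at depth $j+1$ completes the proof.
\end{proof}

\end{document}
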